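# SEMIPARAMETRIC DECONVOLUTION AT A FIXED BOUNDED SIGNAL: AN EXACT SERIES TEST FOR THE RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded signal is observed with centered Gaussian noise of unknown variance $\sigma^2\le\Sigma^2$. The minimax rate for $\sigma^2$ is known to be $\log\log n/\log n$. We determine which lower bounds survive when the signal may not change with $n$. Let $(\rho_n)$ be positive and nonincreasing. Every sequence of estimators has an error larger than $\rho_n$, at one fixed parameter and for almost all $n$ in the sense of logarithmic density, if and only if
$$\sum_n \frac{1}{n\log n}\Big(\frac{\rho_n\log n}{\log\log n}\Big)^{2/3}<\infty .$$
The critical rate is thus $(\log n)^{-1}(\log\log n)^{-1/2}$. The lower bound holds in every neighborhood of every smooth compactly supported density. The converse is obtained with the positive-definiteness estimator of Matias (2002). We show that this estimator is minimax in rate without knowing the support, and that it beats the minimax rate at each fixed bounded signal. The same test governs the estimation of a compactly supported signal density with Lipschitz derivative.

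**Mathematics Subject Classification.** 62G05, 62G07, 62G20, 62C20.

*Keywords and phrases:* Deconvolution, normal mean mixture model, variance estimation, individual lower bound, superefficiency, Toeplitz matrix.

## 1. INTRODUCTION

Let $Y_1,\dots,Y_n$ be independent copies of $Y=X+\varepsilon$. The signal $X$ has an unknown distribution $G$, and the noise $\varepsilon$ is independent of $X$, Gaussian and centered, with unknown variance $\sigma^2$. For known $\sigma^2$, the optimal rates for the density $g$ of the signal are due to Fan [7].

Matias [14] studied the cost of not knowing $\sigma^2$. She proved minimax lower bounds of order $1/\log n$ for $\sigma^2$ and for $g(x_0)$, under a tail assumption which excludes bounded signals. For bounded signals she obtained the upper bound $(\log n)^{-1/2}$ for $\sigma^2$ by a Laplace transform method. She also introduced an estimator based on Bochner's theorem and proved its consistency, without a rate. Classes defined by a lower bound on the Fourier transform of the signal were then treated in [4].

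The minimax rate for bounded signals is now known. Put
$$\kappa_n=\frac{\log n}{\log\log n},\qquad n\ge16 .$$
Kotekal [12] proved that the minimax rate for $\sigma^2$ with bounded means is $1/\kappa_n$. Kim and Sen [11] showed that Donoho's neighborhood procedure [5] reaches this rate without knowledge of the support. Nguyen, Le, Bariletto and Ho [15] obtained much faster rates for signals with an isolated atom.

A minimax lower bound lets the signal depend on $n$. How slow can estimation be at one fixed signal? Fixed-parameter and minimax rates are known to differ in other models [3, 9], and individual lower bounds have been studied in density estimation and regression [1, 2]. In the present model we give a necessary and sufficient condition.

A *rate* is a nonincreasing sequence $\rho=(\rho_n)_{n\ge16}$ of positive numbers. Let $\Theta$ be a set of parameters $\theta=(\sigma,G)$, and let $\psi(\theta)$ be a quantity to be estimated, with values in a separable normed space. We call $\rho$ a *persistent lower rate* for $\psi$ on $\Theta$ if, for every sequence of estimators $\hat\psi_n$, there exists $\theta\in\Theta$ such that
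$$\lim_{N\to\infty}\frac1{\log N}\sum_{n=16}^N\frac1n\,\mathbb P_\theta\big(\|\hat\psi_n-\psi(\theta)\|\le\rho_n\big)=0. \tag{1}$$
Some exceptional values of $n$ must be allowed. Indeed, if $\sum\rho_n=\infty$, a deterministic sequence which crosses an interval again and again in steps $\rho_n$ comes within $\rho_n$ of each of its points infinitely often. We also consider a Bayesian version, with no exceptional $n$. It asks for one prior $\Pi$ on $\Theta$, independent of $n$, such that
$$\lim_{n\to\infty}\ \sup_{\hat\psi_n}\int\mathbb P_\theta\big(\|\hat\psi_n-\psi(\theta)\|\le\rho_n\big)\,\Pi(d\theta)=0. \tag{2}$$

Our main result (Corollary 3.3) concerns $\psi=\sigma^2$, with $\sigma\le\Sigma$ and signals in $[-M,M]$. Each of the two properties is then equivalent to the convergence of
$$S(\rho)=\sum_{n\ge16}\frac{(\kappa_n\rho_n)^{2/3}}{n\log n}. \tag{3}$$
In particular, $(\log n)^{-1}(\log\log n)^{-s}$ is a persistent lower rate if and only if $s>1/2$. Neither the minimax rate $1/\kappa_n$ nor the rate $1/\log n$ is persistent for bounded signals. The minimax rate $1/\kappa_n$ itself, with both its upper and its lower bound, follows from our theorems.

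The exponent $2/3$ has the following informal explanation. A sample of size $n$ reveals about $k\asymp\kappa_n$ moments. At distance $d$ from an interval, a polynomial of degree $k$ bounded on that interval can reach $e^{ck\sqrt d}$, while Gaussian smoothing with variance $\delta$ sends mass $e^{-cd^2/\delta}$ there. Hiding a variance $\delta$ from $k$ moments therefore uses a length $d\asymp(k\delta)^{2/3}$ at the edge of the support. These lengths add up over geometrically increasing values of $k$, and $dk/k\sim dn/(n\log n)$.

Moment methods for normal mixtures with unknown variance go back to Lindsay [13], and moment matching gives the lower bounds in [12, 16]. Spending a finite length of support over infinitely many scales is the idea of Ingham's construction [10]. Our construction alternates Gaussian smoothing with a truncation which preserves moments.

We write $\gamma_v$ for the centered Gaussian density with variance $v$ (the Dirac mass if $v=0$), $h=G*\gamma_{\sigma^2}$ for the density of $Y$, and $\mu^*(\zeta)=\int e^{i\zeta x}\mu(dx)$. Densities are identified with the corresponding measures. The set of probability measures on $[-M,M]$ is denoted by $\mathcal P(M)$. Its elements have no Gaussian component, so $\sigma$ is identifiable.

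Section 2 states the lower bounds. Section 3 gives the upper bounds and the series test. Section 4 contains examples and an application to a linear functional. All theorems are proved in Section 5.

## 2. LOWER BOUNDS

The lower bounds are local around a pair $(\sigma_0,g_0)$.

**Assumption 1.** *We have $\sigma_0>0$, and $g_0$ is a $C^\infty$ probability density with compact support in $(-M,M)$.*

Fix any $p_0\in\mathbb N$ and $\beta>0$. Let $\mathcal V$ be the set of pairs $(\sigma,g)$ such that $\sigma>0$, $g$ is a $C^\infty$ density supported in $[-M,M]$, and
$$\sigma_0-\beta\le\sigma\le\sigma_0,\qquad \max_{p\le p_0}\|g^{(p)}-g_0^{(p)}\|_\infty\le\beta .$$

**Theorem 2.1.** *Under Assumption 1, let $\rho$ be a rate with $S(\rho)<\infty$. Then $\rho$ is a persistent lower rate for $\psi=\sigma^2$ on $\mathcal V$, and there is a prior on $\mathcal V$ satisfying (2).*

The same construction applies to the density of the signal.

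**Theorem 2.2.** *Under the assumptions of Theorem 2.1, both conclusions also hold for $\psi=g$, viewed as an element of $L^2(\mathbb R)$, and for $\psi=g(x_0)$ whenever $g_0''(x_0)\ne0$.*

Write $\mathcal R(\hat\psi_n,\theta)=[\mathbb E_\theta\|\hat\psi_n-\psi(\theta)\|^2]^{1/2}$. Concentrating the series (3) on sparse scales gives bounds of the usual kinds.

**Corollary 2.3.** *Under Assumption 1, let $\psi$ be as in Theorem 2.1 or 2.2. Then*
$$\liminf_{n\to\infty}\ \kappa_n\inf_{\hat\psi_n}\sup_{\theta\in\mathcal V}\mathcal R(\hat\psi_n,\theta)>0 .$$
*Moreover, if $u_n>0$ and $\kappa_nu_n\to0$, then for every sequence of estimators there is $\theta\in\mathcal V$ with $\limsup_n\mathcal R(\hat\psi_n,\theta)/u_n=\infty$.*

## 3. ESTIMATION OF THE NOISE VARIANCE

We recall the estimator of [14, Sect. 3]. Let $\hat h_n^*(\zeta)=n^{-1}\sum_{p=1}^ne^{i\zeta Y_p}$, and define
$$\hat\alpha_n(\zeta;\tau)=\hat h_n^*(\zeta)e^{\tau^2\zeta^2/2},\qquad \mathbf A_n(\tau)=\Big(\hat\alpha_n\Big(\frac{j-l}{k_n};\tau\Big)\Big)_{-\ell_n\le j,l\le\ell_n}.$$
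The estimator, truncated at $\Sigma$, is
$$\hat\sigma_n=\Sigma\wedge\inf\{\tau\ge0:\ \lambda_{\min}(\mathbf A_n(\tau))<-\epsilon_n\}. \tag{4}$$

**Assumption 2.** *The numbers $\Sigma,a,b$ are positive, $2a+b<1/2$, and*
$$k_n=n^{1/2-a-b},\qquad \ell_n=\Big\lfloor\frac{k_n}{\Sigma}\sqrt{\frac{a\log n}2}\Big\rfloor,\qquad \epsilon_n=\frac{\sqrt{2a}}{\Sigma}\,\frac{(\log n)^{3/2}}{n^b}.$$

This is the tuning of [14], with the choice $v_n=\log n$ for its free sequence. It does not involve the support of the signal.

**Theorem 3.1.** *Under Assumption 2, for each $M>0$ there are constants $C,n_0$, depending only on $(M,\Sigma,a,b)$, with the following property. For every $G\in\mathcal P(M)$ there is a rate $r(G)$ with $S(r(G))\le C$ such that, for all $\sigma\in(0,\Sigma]$ and $n\ge n_0$,*
$$\mathbb P_{\sigma,G}\big(0\le\hat\sigma_n^2-\sigma^2\le r_n(G)\big)\ge1-n^{-2}.$$

Since $\kappa_p\ge\kappa_n/2$ for $\sqrt n\le p\le n$, every rate $r$ satisfies, for $n\ge256$,
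$$(\kappa_nr_n)^{2/3}\le C'\sum_{\sqrt n\le p\le n}\frac{(\kappa_pr_p)^{2/3}}{p\log p}, \tag{5}$$
with an absolute constant $C'$. The risk of $\hat\sigma_n^2$ is at most $r_n(G)+\Sigma^2/n$. It is therefore $O(1/\kappa_n)$ uniformly over $(0,\Sigma]\times\mathcal P(M)$, and $o(1/\kappa_n)$ at each point of this set.

Now let $\mathcal C(M,B)$ be the set of densities supported in $[-M,M]$ whose derivative is $B$-Lipschitz on $\mathbb R$. We assume it is nonempty. Consider the pairs $(\tau,f)\in[0,\Sigma]\times\mathcal C(M,B)$ such that
$$\big|f^*(\zeta)e^{-\tau^2\zeta^2/2}-\hat h_n^*(\zeta)\big|\le\frac{\log n}{2\sqrt n}\qquad\text{for all }\zeta\in\mathcal Z_n=\{j/k_n: j\in\mathbb Z,\ |j|\le2\ell_n\}. \tag{6}$$
They form a compact set when densities carry the uniform norm. Let $(\tilde\sigma_n,\tilde g_n)$ be a measurable choice of such a pair with $\tau$ maximal. If there is no such pair, take a fixed element of $[0,\Sigma]\times\mathcal C(M,B)$.

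**Theorem 3.2.** *Under Assumption 2, there are constants $C,n_0$, depending only on $(M,B,\Sigma,a,b)$, such that for all $g\in\mathcal C(M,B)$, $\sigma\in(0,\Sigma]$ and $n\ge n_0$,*
$$\mathbb P_{\sigma,g}\big(\|\tilde g_n-g\|_\infty\le Br_n(g)+C\kappa_n^{-2}\big)\ge1-n^{-2}.$$

The upper and lower bounds match exactly.

**Corollary 3.3.** *Under Assumption 1, let $\mathcal V\subset\Theta\subset(0,\Sigma]\times\mathcal P(M)$ and $\psi=\sigma^2$. For a rate $\rho$, the following are equivalent:*

*(a) $S(\rho)<\infty$;*

*(b) $\rho$ is a persistent lower rate for $\psi$ on $\Theta$;*

*(c) some prior on $\Theta$ satisfies (2).*

*If moreover $\Theta\subset(0,\Sigma]\times\mathcal C(M,B)$, the same equivalences hold for $\psi=g\in L^2(\mathbb R)$, and for $\psi=g(x_0)$ when $g_0''(x_0)\neq0$.*

## 4. EXAMPLES

**Example 4.1.** Ordinary signals are far from the critical rate. Let $x_G$ be the right endpoint of the support of $G\in\mathcal P(M)$, and put $\phi(x)=-\log G([x_G-x,x_G])$. We show in Section 5 that, under Assumption 2 and for $\sigma\le\Sigma$,
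$$\hat\sigma_n^2-\sigma^2=\begin{cases}O_{\mathbb P}\big(\kappa_n^{-4}(\log\kappa_n)^3\big)&\text{if }\phi(x)=O(\log(1/x))\text{ as }x\downarrow0,\\[2pt] O_{\mathbb P}\big(\kappa_n^{-(2s+4)/(2s+1)}\big)&\text{if }\phi(x)=O(x^{-s})\text{ for some }s>0.\end{cases}$$
The first case covers the uniform and beta distributions. We do not claim that these two bounds are optimal.

**Example 4.2.** Super-smoothness of order less than one does not remove the lower bounds. The classes $\mathcal{SS}$ considered in [14] are balls for the norms
$$\|g\|_{\mathcal{SS}}^2=\int|g^*(\zeta)|^2(1+\zeta^2)^\alpha e^{2\lambda|\zeta|^\nu}d\zeta,\qquad \alpha,\lambda,\nu>0.$$
A compactly supported density can have finite norm only if $\nu<1$, since otherwise it would be analytic. If $\nu<1$ and $\|g_0\|_{\mathcal{SS}}<A$, the results of Section 2 remain true with the constraint $\|g\|_{\mathcal{SS}}\le A$ added to the definition of $\mathcal V$.

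The functional
$$\Gamma(y_0)=\int x\,\gamma_{\sigma^2}(y_0-x)\,G(dx)=y_0h(y_0)+\sigma^2h'(y_0) \tag{7}$$
is the numerator of $\mathbb E(X\mid Y=y_0)$. It is studied in [14, Th. 4.3] in connection with errors-in-variables regression, and it obeys the same test.

**Theorem 4.3.** *Under Assumption 1, suppose that $(g_0*\gamma_{\sigma_0^2})'(y_0)\ne0$ and that $\mathcal V\subset\Theta\subset(0,\Sigma]\times\mathcal P(M)$. A rate $\rho$ is a persistent lower rate for $\Gamma(y_0)$ on $\Theta$ if and only if $S(\rho)<\infty$.*

## 5. PROOFS

Both main proofs use the following regularization. If $(\xi_l)$ is nonnegative, summable and not identically zero, put
$$d_j=\sum_l2^{-|j-l|}\xi_l.\qquad\text{Then}\quad d_j\ge\xi_j,\quad \frac12\le\frac{d_{j+1}}{d_j}\le2,\quad\sum_jd_j\le3\sum_l\xi_l . \tag{8}$$

We begin with one step of the construction.

**Lemma 5.1.** *Let $K\ge1$ be an integer, and let $A\ge1$ and $d>0$ satisfy $A+d\le2$. Put $L=K\sqrt d$ and $\delta=d^{3/2}/(24K)$, and assume $e^{L/2}\ge6K^2$. Let $t\in[\delta,2\delta]$, and let $f$ be a density supported in $[-A,A]$, with $f\ge e^{-L}$ there. Then there is a density $\tilde f$ supported in $[-A-d,A+d]$, with $\tilde f\ge e^{-49L}$ there, such that $\Delta=\tilde f-f*\gamma_t$ satisfies*
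$$\|\Delta\|_1\le e^{-L},\qquad \|\Delta*\gamma_v\|_1\le\frac{2(3/\sqrt v)^K}{\sqrt{K!}}\quad\text{for all }v>0. \tag{9}$$

*Proof.* Let $P_p$ be the Legendre polynomials, and set
$$\mathcal K(x,y)=\sum_{p<K}\frac{2p+1}{2A}P_p(x/A)P_p(y/A).$$
Then $\int_{-A}^Ax^p\mathcal K(x,y)dx=y^p$ for all $p<K$ and all real $y$. With $u=f*\gamma_t$, define
$$c(x)=\int_{|y|>A+d}\mathcal K(x,y)u(y)\,dy,\qquad \tilde f(x)=u(x)\mathbf 1_{|x|\le A+d}+c(x)\mathbf 1_{|x|\le A}.$$
The moments of $\Delta$ of order less than $K$ vanish. In particular $\int\tilde f=1$.

We have $|P_p|\le1$ on $[-1,1]$, and $|P_p(z)|\le(|z|+\sqrt{z^2-1})^p\le e^{p\sqrt{2(|z|-1)}}$ for $|z|\ge1$. Hence
$$|\mathcal K(x,y)|\le\tfrac12K^2e^{K\sqrt{2(|y|-A)}}\qquad\text{for }|x|\le A\le|y|.$$
For $|z|>d$, we have $K\sqrt{2|z|}\le\sqrt2Kd^{-3/2}z^2\le z^2/(8t)$. Let $Z$ have density $\gamma_t$. Since $d^2/\delta=24L$,
$$\mathbb E\big[e^{K\sqrt{2|Z|}}\mathbf 1_{|Z|>d}\big]\le e^{-d^2/(8t)}\,\mathbb Ee^{Z^2/(4t)}\le\sqrt2\,e^{-3L/2}.$$
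Therefore $|c|\le K^2e^{-3L/2}\le e^{-L}/6$ on $[-A,A]$, and $\int_{|y|>A+d}u\le e^{-L}/3$. As $2A\le4$, this gives $\|\Delta\|_1\le e^{-L}$.

For $|x|\le A$, we have $u(x)\ge e^{-L}\mathbb P(0\le Z\le1)\ge e^{-L}/3$, because $t\le1$. So $\tilde f(x)\ge e^{-L}/6\ge e^{-49L}$. For $A<|x|\le A+d$,
$$\tilde f(x)=u(x)\ge e^{-L}d\,\gamma_t(2d)\ge e^{-L}\frac{d}{\sqrt{4\pi\delta}}e^{-2d^2/\delta}=\sqrt{6L/\pi}\;e^{-49L}\ge e^{-49L}.$$

Finally, $(\mathbb E|Z|^K)^{1/K}\le\sqrt{Kt}\le1$, so that $\int|x|^K|\Delta(x)|dx\le2\cdot3^K$. Taylor's formula and the vanishing moments give
$$\|\Delta*\gamma_v\|_1\le\frac{\|\gamma_v^{(K)}\|_1}{K!}\int|x|^K|\Delta(x)|\,dx .$$
The Cauchy–Schwarz inequality for the $K$-th Hermite polynomial gives $\|\gamma_v^{(K)}\|_1\le v^{-K/2}\sqrt{K!}$, and (9) follows. □

### Proof of Theorem 2.1

After a change of scale, $g_0$ is supported in $[-1,1]$ and $M>1$.

*The scales.* Put
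$$K_j=100^j,\qquad N_j=K_j^{K_j/4},\qquad \mathcal B_j=\{n:N_{j-1}<n\le N_j\}.$$
Then $\kappa_{N_j}\sim K_j/4$, $\log N_j/\log N_{j-1}\to100$ and $\sum_{n\in\mathcal B_j}(n\log n)^{-1}\to\log100$. Since $\rho_n\ge\rho_{N_{j-1}}$ on $\mathcal B_{j-1}$, the assumption $S(\rho)<\infty$ implies
$$\sum_j(K_j\rho_{N_{j-1}})^{2/3}<\infty .$$
Choose a summable sequence $\xi_j\ge j^{-2}$ with $(K_j\rho_{N_{j-1}})^{2/3}=o(\xi_j)$. Define $d_j$ by (8), and put
$$L_j=K_j\sqrt{d_j},\qquad\delta_j=\frac{d_j^{3/2}}{24K_j}.$$
These numbers satisfy
$$L_{j+1}\ge49L_j,\qquad\frac1{300}\le\frac{\delta_{j+1}}{\delta_j}\le\frac1{35},\qquad\max_{n\in\mathcal B_j}\rho_n=o(\delta_j). \tag{10}$$
Also $L_j\ge K_j/j$ and $\delta_j^{-1}\le24j^3K_j$. Hence, for each fixed $p\ge0$,
$$\sum_{l\ge j}e^{-L_l}\delta_{l+1}^{-p}=o(\delta_j). \tag{11}$$

*The family.* Let $J$ be a large integer; it will be increased finitely many times. We may assume that $A_j=1+\sum_{J<l\le j}d_l\le\min(M,2)$ and $e^{L_j/2}\ge6K_j^2$ for all $j\ge J$. The family is indexed by
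$$t\in\mathcal T=\prod_{j>J}\{\delta_j,2\delta_j\}.$$
Start from
$$f_J=(1-2e^{-49L_J})g_0+e^{-49L_J}\mathbf 1_{[-1,1]},\qquad\Delta_J=f_J-g_0 .$$
For $j>J$, apply Lemma 5.1 to $f_{j-1}$ with parameters $(K_j,A_{j-1},d_j,t_j)$. This is allowed by induction, since $f_{j-1}\ge e^{-49L_{j-1}}\ge e^{-L_j}$ on $[-A_{j-1},A_{j-1}]$. We get densities
$$f_j=f_{j-1}*\gamma_{t_j}+\Delta_j$$
supported in $[-M,M]$, where $f_j$ and $\Delta_j$ depend only on $t_{J+1},\dots,t_j$. Moreover $\|\Delta_j\|_1\le e^{-L_j}$ for all $j\ge J$.

Let $j\ge J$ and $s\in[\delta_{j+1},3\delta_{j+1}]$. Iteration gives
$$f_j*\gamma_s=g_0*\gamma_{u_J}+\sum_{l=J}^j\Delta_l*\gamma_{u_l},\qquad u_l=s+\sum_{l<i\le j}t_i\in[\delta_{l+1},3\delta_{l+1}].$$
Consequently, for every $p$,
$$\|(f_j*\gamma_s)^{(p)}-g_0^{(p)}\|_\infty\le\tfrac32\delta_{J+1}\|g_0^{(p+2)}\|_\infty+C_p\sum_{l\ge J}e^{-L_l}\delta_{l+1}^{-(p+1)/2}. \tag{12}$$
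The right-hand side does not depend on $j,s,t$, and it tends to zero as $J\to\infty$.

Put $s_j=\sum_{l>j}t_l\in[\delta_{j+1},3\delta_{j+1}]$, and define
$$\sigma_t^2=\sigma_0^2-s_J,\qquad g_t=g_0*\gamma_{s_J}+\sum_{l\ge J}\Delta_l*\gamma_{s_l}. \tag{13}$$
By (11), the series converges in $L^1$ and, with all its derivatives, uniformly. The convergence is uniform in $t$, so $(\sigma_t,g_t)$ depends continuously on $t$. The partial sums are the densities $f_j*\gamma_{s_j}$, and $s_j\to0$. Hence $g_t$ is a $C^\infty$ density supported in $[-M,M]$. By (12), for large $J$ we have $(\sigma_t,g_t)\in\mathcal V$ and $\sigma_t^2\ge\sigma_0^2/2$ for all $t$. We write $h_t$, $\mathbb P_t$ and $\psi(t)$ for the corresponding objects.

*Closeness of the observations.* Put $v_l=\sigma_t^2+s_l=\sigma_0^2-\sum_{J<i\le l}t_i$. For every $j>J$,
$$h_t=g_0*\gamma_{\sigma_0^2}+\sum_{l\ge J}\Delta_l*\gamma_{v_l}=f_{j-1}*\gamma_{v_{j-1}}+\sum_{l\ge j}\Delta_l*\gamma_{v_l}. \tag{14}$$
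The term $f_{j-1}*\gamma_{v_{j-1}}$ depends only on the coordinates of index less than $j$. If $t$ and $t'$ share these coordinates, (9) gives, for large $J$,
$$\|h_t-h_{t'}\|_1\le4\sum_{l\ge j}\frac{(3\sqrt2/\sigma_0)^{K_l}}{\sqrt{K_l!}}\le K_j^{-K_j/3}.$$
For $n\le N_j$, the two laws of the sample are then within $\omega_j=K_j^{-K_j/12}$ in total variation.

*Separation of the parameters.* If $t$ and $t'$ first differ at index $j$, then
$$|\sigma_t^2-\sigma_{t'}^2|=|s_{j-1}-s'_{j-1}|\ge\delta_j-\sum_{l>j}\delta_l\ge\delta_j/2 . \tag{15}$$
The rest of the proof uses only the following property of $\psi$: for some $c>0$,
$$\|\psi(t)-\psi(t')\|\ge c\,\delta_j\quad\text{whenever $t$ and $t'$ first differ at index $j$.} \tag{16}$$

For $i>J$, let $I_i(t)$ be the open $(c\delta_i/2)$-neighborhood of the set $\{\psi(t'):t'_l=t_l\text{ for all }l\le i\}$. Then $I_{i+1}(t)\subset I_i(t)$. By (16), different values of $(t_{J+1},\dots,t_i)$ give disjoint sets $I_i(t)$.

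Let $t[j]$ be obtained from $t$ by replacing $t_l$ with $\delta_l$ for all $l\ge j$. Fix an integer $p\ge0$. By (10), $\rho_n<c\delta_{j+p}/2$ for $n\in\mathcal B_j$ and $j$ large. For such $n$, every estimator and every $t$ satisfy
$$\mathbb P_t\big(\|\hat\psi_n-\psi(t)\|\le\rho_n\big)\le\mathbb P_{t[j]}\big(\hat\psi_n\in I_{j+p}(t)\big)+\omega_j. \tag{17}$$

*The prior.* Let $\Pi$ make the coordinates of $t$ independent and uniform. Given the coordinates of index less than $j$, the measure $\mathbb P_{t[j]}$ is fixed, and $I_{j+p}(t)$ is uniform over $2^{p+1}$ disjoint sets. The $\Pi$-average of (17) is thus at most $2^{-p-1}+\omega_j$. As $p$ is arbitrary, (2) follows.

*One bad parameter.* Fix a sequence of estimators. We choose the coordinates of $t$ one at a time, using a potential in the manner of Erdős and Selfridge [6]. Put $H_j=\sum_{n\in\mathcal B_j}1/n$, and consider the probability measures
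$$\pi_j=\frac1{H_j}\sum_{n\in\mathcal B_j}\frac1n\,\mathbb P_{t[j]}(\hat\psi_n\in\cdot\,).$$
The measure $\pi_j$ depends only on the coordinates of index less than $j$. Define $\Psi_J=0$ and
$$\Psi_i=\sum_{J<j\le i}(3/2)^{i-j}\,\pi_j(I_i(t)).$$
Suppose the coordinates of index less than $i$ have been chosen. By nesting and disjointness, the two possible values of $\Psi_i$ add up to at most $\frac32\Psi_{i-1}+1$. Choose $t_i$ giving the smaller one. Then $\Psi_i\le\frac34\Psi_{i-1}+\frac12$, so $\Psi_i\le2$ for all $i$.

For the resulting $t$, we have $\pi_j(I_{j+p}(t))\le2(2/3)^p$ for all $j>J$ and $p\ge0$. With (17), this yields
$$\sum_{n\in\mathcal B_j}\frac1n\,\mathbb P_t\big(\|\hat\psi_n-\psi(t)\|\le\rho_n\big)=o(H_j).$$
For $N\in\mathcal B_j$, the sum in (1) is therefore $o(\log N_j)=o(\log N)$. □

### Proof of Theorem 2.2

It suffices to check (16). Take $x_0$ with $g_0''(x_0)\ne0$; such a point always exists. Let $U$ be an interval around $x_0$ on which $|g_0''|\ge2c_1>0$. Suppose that $t$ and $t'$ first differ at index $j$. They share $f_{j-1}$, so (11), (13) and the heat equation give, uniformly on $\mathbb R$,
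$$g_t-g_{t'}=\frac12\int_{s'_{j-1}}^{s_{j-1}}(f_{j-1}*\gamma_s)''\,ds+o(\delta_j).$$
For large $J$, (12) shows that on $U$ the integrand has constant sign and modulus at least $c_1$. By (15), $|g_t-g_{t'}|\ge c_1\delta_j/8$ on $U$ for all $j>J$, once $J$ is large. This proves (16) for $g(x_0)$ and for $g\in L^2(\mathbb R)$. □

### Proof of Corollary 2.3

Let $u_n\ge0$ satisfy $\liminf\kappa_nu_n=0$. Choose $n_1<n_2<\cdots$ with $\kappa_{n_i}u_{n_i}\le2^{-i}$, and put $\rho_n=\max_{i:n_i\ge n}2^{-i/2}/\kappa_{n_i}$. Since
$$\sum_{16\le n\le N}\frac{\kappa_n^{2/3}}{n\log n}=O(\kappa_N^{2/3}),$$
we have $S(\rho)\le C\sum_i2^{-i/3}<\infty$.

By (2), the minimax risk at $n_i$ is at least $\rho_{n_i}/2>u_{n_i}$ for large $i$. So $(u_n)$ cannot be the sequence of minimax risks, which is the first claim. By (2) and Fatou's lemma, some $\theta\in\mathcal V$ satisfies
$$\liminf_i\mathbb P_\theta\big(\|\hat\psi_{n_i}-\psi(\theta)\|\le\rho_{n_i}\big)=0 .$$
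As $\rho_{n_i}\ge2^{i/2}u_{n_i}$, the second claim follows. □

The upper bounds rest on the next lemma. It bounds the Gaussian component of any distribution whose Fourier transform is very close to that of $G$ on a grid.

**Lemma 5.2.** *Let $G\in\mathcal P(1)$, $q\in[-1,1]$, $L\ge3$ and $0<d\le1/3600$ satisfy*
$$G([q,\infty))\ge e^{-L},\qquad G((q+ud,\infty))\le e^{-uL}\quad\text{for all }u\ge0. \tag{18}$$
*Put $m=\lceil2L/\sqrt d\,\rceil$, and let $0<\eta\le1/13$. Suppose that $\nu=\mu*\gamma_\delta$, where $\mu$ is a probability measure on $\mathbb R$ and $\delta>0$, and that*
$$|\nu^*(p\eta)-G^*(p\eta)|\le(\eta/3)^{4m}\qquad\text{for all integers }|p|\le4m .$$
*Then $\delta\le C_0d^2/L$, with $C_0=2\cdot3600^2$.*

*Proof.* Let $T_m$ be the Chebyshev polynomial. The function $|T_m|$ is even, bounded by one on $[-1,1]$, and increasing on $[1,\infty)$. The identity $T_m(1+y/2)=\cosh(2m\operatorname{arsinh}(\sqrt y/2))$ gives
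$$T_m(1+y/2)\le e^{m\sqrt y}\quad(y\ge0),\qquad T_m(1+y/2)\ge\tfrac12e^{m\sqrt y/2}\quad(0\le y\le1). \tag{19}$$
Note that $2L\le m\sqrt d\le3L$. Define
$$w(x)=\frac{\sin\eta x}{\eta},\qquad z(x)=1+\frac{w(x)-w(q)+d}2,\qquad P=T_m\circ z .$$
The function $z$ is a trigonometric polynomial of degree one in $\eta x$, and the moduli of its coefficients add up to at most $1/\eta$. By the recursion $T_{m+1}=2zT_m-T_{m-1}$, the corresponding sum for $P$ is at most $(3/\eta)^m$. Hence the integrals of $P^2$ under $\nu$ and under $G$ differ by at most one, and the same holds for $P^4$.

Let $X$ have law $G$, and put $U=(X-q)_+/d$. By (18), $\mathbb Ee^{LU/2}\le2$. On $[-1,1]$, the function $w$ is increasing and $1$-Lipschitz. So $0\le z(X)\le1+d(1+U)/2$, and $z(X)\ge1+d/2$ when $X\ge q$. Using (19) and $12\sqrt{1+U}\le72+(1+U)/2$, we get
$$\mathbb EP(X)^2\ge\tfrac14e^{L}\ge3,\qquad\mathbb EP(X)^4\le\mathbb Ee^{12L\sqrt{1+U}}\le2e^{72.5L}.$$
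Therefore $\int P^2d\nu\ge2$ and $\int P^4d\nu\le e^{73L}$.

Put $y=3600d\le1$, $F_0=\{x:|z(x)|\ge1\}$ and $F_1=\{x:|z(x)|\ge1+y/2\}$. We have $\int_{F_0}P^2d\nu\ge1$, and $P^4\ge e^{240L}/16$ on $F_1$ by (19). The Cauchy–Schwarz and Markov inequalities give
$$\nu(F_0)\ge e^{-73L},\qquad\nu(F_1)\le16e^{-167L}. \tag{20}$$

Let $s=2y\le2$. We claim that $F_0\subset(F_1+s)\cup(F_1-s)$. Take $x\in F_0$. If $|w(x)|\ge9$, then $|w(x+s)|\ge7$, so $|z(x+s)|\ge3/2$ and $x+s\in F_1$. Otherwise $|w|\le11$ on $[x-s,x+s]$, and there $|w'|=(1-\eta^2w^2)^{1/2}\ge1/2$. Then $z\ge z(x)+y/2$ at one end of this interval, and $z\le z(x)-y/2$ at the other. One of the two ends lies in $F_1$, which proves the claim.

Let $V\sim\mu$ and $Z\sim\gamma_\delta$ be independent. A Gaussian change of measure and the Cauchy–Schwarz inequality give
$$\nu(F_1\pm s)=\mathbb E\big[\mathbf 1_{F_1}(V+Z)\,e^{\mp sZ/\delta-s^2/(2\delta)}\big]\le\nu(F_1)^{1/2}e^{s^2/(2\delta)}.$$
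With (20), we obtain $e^{-73L}\le8e^{-83.5L}e^{s^2/(2\delta)}$. Hence $s^2/(2\delta)\ge L$, which is the assertion. □

### Proof of Theorem 3.1

Throughout, "large $n$" refers to a threshold depending only on $(M,\Sigma,a,b)$.

*The empirical matrix.* Let $\Omega_n$ be the event that $|\hat h_n^*-h^*|\le\log n/(2\sqrt n)$ on $\mathcal Z_n$. By Hoeffding's inequality,
$$\mathbb P_{\sigma,G}(\Omega_n^c)\le8\ell_ne^{-(\log n)^2/16}\le n^{-2}$$
for large $n$. We work on $\Omega_n$.

Let $\mathbf A(\tau)$ be defined like $\mathbf A_n(\tau)$, with $\hat\alpha_n$ replaced by $\alpha(\zeta;\tau)=G^*(\zeta)e^{(\tau^2-\sigma^2)\zeta^2/2}$. For $\tau\le\Sigma$ and $\zeta\in\mathcal Z_n$, we have $e^{\tau^2\zeta^2/2}\le n^a$. Hence
$$\|\mathbf A_n(\tau)-\mathbf A(\tau)\|_{\rm op}\le(2\ell_n+1)\,n^a\,\frac{\log n}{2\sqrt n}\le\epsilon_n. \tag{21}$$
For $\tau\le\sigma$, the function $\alpha(\cdot;\tau)$ is a characteristic function, so $\mathbf A(\tau)$ is positive semidefinite. By (4) and (21), $\hat\sigma_n\ge\sigma$.

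Now let $\sigma<\tau<\hat\sigma_n$ and $\delta=\tau^2-\sigma^2$. By (4) and (21), $\mathbf A(\tau)+2\epsilon_n\mathbf I$ is positive semidefinite. We use the Carathéodory–Toeplitz theorem [8]: if a Hermitian matrix $(c_{j-l})_{0\le j,l\le N}$ is positive semidefinite, there is a positive measure $\mu_0$ on $[0,2\pi)$ with $c_j=\int e^{ijx}\mu_0(dx)$ for $|j|\le N$. After dilation by $k_n$ and normalization, it provides a probability measure $\mu$ with $\mu^*=\alpha(\cdot;\tau)/(1+2\epsilon_n)$ on $\mathcal Z_n\setminus\{0\}$. Thus
$$|(\mu*\gamma_\delta)^*-G^*|\le2\epsilon_n\quad\text{on }\mathcal Z_n. \tag{22}$$

*Application of Lemma 5.2.* Put $R=10^5M$ and $c_0=b/13$, and let $\bar G$ be the law of $X/R$. Call $(q,L,d)$ *admissible* if $|q|\le1$, $L\ge3$, $0<d\le1/3600$, and (18) holds for $\bar G$. We claim that, for large $n$,
$$\hat\sigma_n^2-\sigma^2\le C_0R^2\,\frac{d^2}{L}\qquad\text{for every admissible triple with }\frac{L}{\sqrt d}\le c_0\kappa_n. \tag{23}$$
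Take $\eta=R\lceil k_n/\log n\rceil/k_n\sim R/\log n$. The integer $m$ of the lemma is at most $3c_0\kappa_n$. For large $n$, it follows that $\eta\le1/13$, that $p\eta/R\in\mathcal Z_n$ for $|p|\le4m$, and that
$$(\eta/3)^{4m}\ge n^{-12c_0+o(1)}\ge2\epsilon_n .$$
By (22), Lemma 5.2 applies to the images of $G$ and $\mu*\gamma_\delta$ under $x\mapsto x/R$. It gives $\delta/R^2\le C_0d^2/L$. Letting $\tau\uparrow\hat\sigma_n$ proves (23).

*Choice of the triples.* For $i\ge2$, let
$$q_i=\sup\{x:\bar G([x,\infty))\ge e^{-2^i}\}.$$
This sequence is nondecreasing, $|q_i|\le10^{-5}$, and
$$\bar G((q_i,\infty))\le e^{-2^i}\le\bar G([q_i,\infty)).$$
Put $\xi_1=10^{-5}$ and $\xi_i=q_{i+1}-q_i$ for $i\ge2$, and define $d_i$ by (8). Then
$$\sum_id_i\le9\cdot10^{-5}<1/3600. \tag{24}$$

Each triple $(q_i,2^i,d_i)$, $i\ge2$, is admissible. The second inequality in (18) is clear for $u<1$. If $2^p\le u<2^{p+1}$ with $p\ge0$, then $q_{i+p+1}-q_i=\sum_{l=i}^{i+p}\xi_l\le2^pd_i\le ud_i$. Hence
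$$\bar G((q_i+ud_i,\infty))\le e^{-2^{i+p+1}}\le e^{-u2^i}.$$

Put $m_i=2^i/\sqrt{d_i}$. By (8), $\sqrt2\le m_{i+1}/m_i\le2\sqrt2$. Also $m_2\le2000$, because $d_2\ge\xi_1/2$. So for $n\ge n_0$, with $n_0$ large, there is a unique $i(n)\ge2$ such that
$$m_{i(n)}\le c_0\kappa_n<m_{i(n)+1}.$$
Define
$$r_n(G)=C_0R^2\min_{2\le i\le i(n)}\frac{d_i^2}{2^i}\quad(n\ge n_0),\qquad r_n(G)=r_{n_0}(G)\quad(n<n_0).$$
This is a rate, and (23) gives $\hat\sigma_n^2-\sigma^2\le r_n(G)$ on $\Omega_n$.

Since $d_i^2/2^i=d_i^{3/2}/m_i$, we have $(\kappa_nr_n(G))^{2/3}\le C\,d_{i(n)}$ for $n\ge n_0$. On the set $\{n:i(n)=i\}$, the number $\log\kappa_n$ varies by at most $\log(2\sqrt2)$. As $\log\kappa_{n+1}-\log\kappa_n\sim(n\log n)^{-1}$, the sum of $(n\log n)^{-1}$ over this set is bounded by an absolute constant. Therefore $S(r(G))\le C(1+\sum_id_i)$, and (24) concludes the proof. □

### Proof of Theorem 3.2

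We work on $\Omega_n$. The true pair satisfies (6), so $\tilde\sigma_n\ge\sigma$. The argument which gave $\hat\sigma_n\ge\sigma$ applies to any pair satisfying (6), so $\hat\sigma_n\ge\tilde\sigma_n$. With (5), we get
$$0\le\delta:=\tilde\sigma_n^2-\sigma^2\le r_n(g)\le C/\kappa_n .$$
Put $D=\tilde g_n*\gamma_\delta-g$. Since $\|\tilde g_n*\gamma_\delta-\tilde g_n\|_\infty\le B\delta/2$, it suffices to prove that $\|D\|_\infty\le C\kappa_n^{-2}$.

By (6), $|D^*|\le e^{\Sigma^2/2}\log n/\sqrt n$ on $\mathcal Z_n\cap[0,1]$. The function $D^*$ is $(2M+\Sigma)$-Lipschitz on $\mathbb R$, and $1/k_n=o(n^{-a})$. Hence $|D^*|\le n^{-a}$ on $[0,1]$ for large $n$. Moreover $D^*$ is entire, with $|D^*(z)|\le2e^{M|z|+\delta|z|^2/2}$.

Let $K=\lfloor a\kappa_n/2\rfloor$ and $\Lambda=c_2K$, where $c_2>0$ is a small constant, and take $n$ so large that $\Lambda\ge1$. Interpolate $D^*$ at the points $p/K$, $0\le p\le K$. On $[-\Lambda,\Lambda]$, the Lagrange polynomial is bounded by
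$$n^{-a}(2\Lambda K)^K\sum_{p=0}^K\frac1{p!\,(K-p)!}\le n^{-a}(4e\Lambda)^K\le n^{-a/2+o(1)}\le2^{-K}.$$
Hermite's integral formula on the circle $|z|=10\Lambda$ bounds the interpolation error there by
$$\frac{10}9\Big(\frac29\Big)^{K+1}2e^{10M\Lambda+50\delta\Lambda^2}.$$
Since $\delta K$ is bounded, this is at most $2^{-K}$ when $c_2$ is small enough. So $|D^*|\le2^{1-K}$ on $[-\Lambda,\Lambda]$.

Take an even Schwartz function $W$ with $W^*(0)=1$ and $W^*$ supported in $[-1,1]$, and put $W_\Lambda(x)=\Lambda W(\Lambda x)$. Fourier inversion gives $\|D*W_\Lambda\|_\infty\le C\Lambda2^{-K}$. As $D'$ is $2B$-Lipschitz, $\|D-D*W_\Lambda\|_\infty\le CB\Lambda^{-2}$. Both terms are $O(\kappa_n^{-2})$. □

### Proof of Corollary 3.3

Theorems 2.1 and 2.2 show that (a) implies (b) and (c).

For the converses, let $\hat\psi_n$ be $\hat\sigma_n^2$, $\tilde g_n$ or $\tilde g_n(x_0)$, and put $Z_n=\|\hat\psi_n-\psi(\theta)\|$. The variables $Z_n$ are uniformly bounded. The map $S$ is subadditive and is finite at $(\kappa_n^{-2})$. So Theorems 3.1 and 3.2 provide rates $r(\theta)$ with
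$$\sup_{\theta\in\Theta}S(r(\theta))<\infty,\qquad\mathbb P_\theta(Z_n>r_n(\theta))\le n^{-2}\quad(n\ge n_0).$$

Assume (b), and let $\theta$ satisfy (1) for these estimators. For every large $N$, there is $n\in[\sqrt N,N]$ with $\mathbb P_\theta(Z_n\le\rho_n)<1/2$. For this $n$ we have $\rho_n<r_n(\theta)$. By monotonicity, $\rho_N\le r_{\lceil\sqrt N\rceil}(\theta)$. There are $2p-1$ integers $N$ with $\lceil\sqrt N\rceil=p$, and they satisfy $\kappa_N\le2\kappa_p$ and $N\log N\asymp p^2\log p$. Hence $S(r(\theta))<\infty$ implies $S(\rho)<\infty$.

Assume (c). Then $\int\mathbb E_\theta Z_n^{2/3}\,\Pi(d\theta)\ge\rho_n^{2/3}/2$ for large $n$. On the other hand, $\mathbb E_\theta Z_n^{2/3}\le r_n(\theta)^{2/3}+Cn^{-2}$, so that
$$\sup_{\theta\in\Theta}\ \sum_{n\ge n_0}\frac{\kappa_n^{2/3}\,\mathbb E_\theta Z_n^{2/3}}{n\log n}<\infty .$$
Integrating with respect to $\Pi$ gives $S(\rho)<\infty$. □

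### Proofs for Examples 4.1 and 4.2

For Example 4.1, let $0<d\le1/3600$ and $L\ge\max(3,\phi(Rd))$. Put $q=\sup\{x:\bar G([x,\infty))\ge e^{-L}\}$. Then $q+d\ge x_G/R$, so $(q,L,d)$ is admissible. In the first case, take $L=C_1\log\kappa_n$ and $d=(L/(c_0\kappa_n))^2$. In the second, take $L=C_1d^{-s}$ and $d=(C_1/(c_0\kappa_n))^{2/(2s+1)}$. If $C_1$ is large enough, (23) applies for large $n$ and gives the two bounds.

For Example 4.2, we use (13). We have $\|g_0*\gamma_{s_J}\|_{\mathcal{SS}}\le\|g_0\|_{\mathcal{SS}}$. Since $|\Delta_l^*|\le e^{-L_l}$ and $s_l\ge\delta_{l+1}$,
$$\|\Delta_l*\gamma_{s_l}\|_{\mathcal{SS}}\le\exp\big(-L_l+C\delta_{l+1}^{-\nu/(2-\nu)}\big).$$
Here $\nu/(2-\nu)<1$, $L_l\ge K_l/l$ and $\delta_{l+1}^{-1}=O(l^3K_l)$. These bounds are thus summable in $l$, and $\|g_t\|_{\mathcal{SS}}\le A$ for all $t$ once $J$ is large. □

### Proof of Theorem 4.3

Suppose that $S(\rho)<\infty$, and use the family (13). By (14), $h_t'(y_0)\to(g_0*\gamma_{\sigma_0^2})'(y_0)\neq0$ as $J\to\infty$, uniformly in $t$. If $t$ and $t'$ first differ at index $j$, then (11) and (14) show that $h_t-h_{t'}$ and its derivative are uniformly $o(\delta_j)$. By (7),
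$$\Gamma_t(y_0)-\Gamma_{t'}(y_0)=(\sigma_t^2-\sigma_{t'}^2)\,h_t'(y_0)+o(\delta_j).$$
With (15), this gives (16) for large $J$. So $\rho$ is a persistent lower rate.

Conversely, let $\hat h_n$ be the Gaussian kernel density estimator with bandwidth $n^{-1/7}$. At each fixed $\theta$, the errors of $\hat h_n(y_0)$ and $\hat h_n'(y_0)$ are $O_{\mathbb P}(n^{-2/7})$. By Theorem 3.1, the estimator $y_0\hat h_n(y_0)+\hat\sigma_n^2\hat h_n'(y_0)$ has error at most $|h'(y_0)|\,r_n(G)+n^{-1/4}$ with probability tending to one. The series (3) converges for this rate. The argument used for the implication from (b) to (a) in Corollary 3.3 then shows that every persistent lower rate satisfies $S(\rho)<\infty$. □
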